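# Finite Phase Shifts of Real Oscillations Yield Exact Gradients of Time-Averaged Equilibrium Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium propagation (EP) trains energy-based networks with local learning rules, but a teaching signal of finite size biases its gradient. Holomorphic EP removes the bias at the cost of complex-valued neurons with complex-differentiable nonlinearities. Here we show that real neurons with non-smooth nonlinearities suffice, provided that each oscillates with the waveform $\log|\cot(\psi/2)|$ and encodes its error as a phase shift. Teaching then leaves time-averaged activity unchanged. At a nondegenerate equilibrium, a local correlation equals the exact loss gradient of the time-averaged network, for every teaching amplitude until some phase shift reaches a quarter cycle. Every network that is holomorphic and polynomially bounded on a tube around the real states is the time average of such a real network. Symmetric Hopfield networks need only one rhythm and may consist of threshold neurons. If they are contractive and have a quadratic loss, Poisson spikes give a mean squared error of order $1/k$ per synapse after $k$ cycles, uniformly in network size. We also prove two converses. The waveform is the only single-peaked one that is exact for all nonlinearities. Among all real codes with the same averaging identities, the largest squared teaching amplitude at unit power is the inverse Lovász number of the complement of the interaction graph.

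## 1 Introduction

Backpropagation (BP) assigns credit by sending errors through a linearized copy of a network [1]. A brain or an analog circuit has no such copy. Its error signals pass through the nonlinear elements that also carry its activity, and they alter that activity as they pass [2]. Weak error signals are therefore lost in noise, while strong ones are distorted.

Equilibrium propagation (EP) [3] makes this dilemma precise. It obtains the gradient from the response of an equilibrium to a teaching signal, and is exact in the limit where that signal vanishes. Laborieux and Zenke [4] found a way out. In their holomorphic EP (hEP), the teaching signal travels around a circle in the complex plane, and Cauchy's formula turns a finite oscillation into an exact gradient.

However, hEP needs complex neuronal states and excludes rectifiers, maxima and thresholds. Its authors suggested that complex activity might stand for oscillations whose phase moves against a reference rhythm, and left a formal equivalence open. The gap has persisted: a recent unified account of physical gradient computation obtains finite-amplitude procedures for linear systems, but uses infinitesimal nudges for real nonlinear ones [5].

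In this article we give an exact finite-amplitude method for real nonlinear networks, which we call phase-coded EP. It rests on two facts. First, shifting an oscillation in time does not change the average of any function of it, so a phase can carry a large error without disturbing inference. Second, for one particular waveform, the first harmonic at the output of any static nonlinearity is proportional to the derivative of its mean output. A device driven with this waveform thus applies the chain rule to the error. Specifically:

- We prove an exact local gradient formula at finite teaching amplitude for real, possibly non-smooth energies of polynomial growth. The gradient is that of the time-averaged network at a nondegenerate equilibrium (Theorem 1).
- We show that every network that is holomorphic and polynomially bounded on a tube is such a time average. For sigmoid Hopfield networks, the real counterpart is again a sigmoid network (Theorem 2).
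- We prove that no other single-peaked waveform is exact for all nonlinearities. We also determine the teaching amplitudes attainable by any real code with the same averaging identities (Theorems 3 and 4).
- We give local dynamics that reach the exact errors. They do so geometrically in linearly stable Hopfield networks, and at a size-independent rate under noise when the network is contractive or strongly convex (Theorems 5 and 6).

## 2 Background and previous work

**Equilibrium propagation.** Consider $n$ neurons with state $s\in\mathbb R^n$ and parameters $\theta$. For a fixed input and target, let $E(\theta,s)$ be the energy, $\ell(\theta,s)$ the loss, and $F=E+\beta\ell$. Let $s^*_\beta$ be a smooth branch of nondegenerate critical points of $F$. Scellier and Bengio [3] showed that the gradient of $\ell(\theta,s_0^*)$ with respect to $\theta$ is the derivative of $\partial_\theta F(\theta,s^*_\beta,\beta)$ at $\beta=0$. If $F$ is holomorphic and $\beta$ circles the origin slowly, this derivative is proportional to the first Fourier coefficient of $\partial_\theta F$ [4], and time averages equal their values without teaching [6]. We seek both properties in a real network.

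**Finite teaching signals in real networks.** Centered differences lower the order of the bias [7]. Higher-order differences lower it further but amplify noise. In bilevel optimization with noisy real gradient queries, a logarithmic overhead is unavoidable even under analytic derivative bounds [8]. Finite nudging in thermal networks follows the exact gradient of a free-energy difference, which depends on the nudge [9]. Real teaching oscillations appear in [10], in frequency propagation [11] and in lock-in EP [12], and phase displacements encode gradients in Kuramoto networks [13]. In nonlinear networks, these methods relate to the loss gradient through the small-nudge limit.

**Tools.** Smoothing a nonlinearity by an oscillation is the classical technique of dither [14]. Obtaining the smoothed derivative by correlation goes back to Bussgang [15] and Stein [16]. Sharing probes according to a graph coloring is standard for sparse Jacobians [17]. To our knowledge, the phase code below and its two converses are new.

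## 3 Theoretical results

**Derivation of phase-coded EP.** Let $G$ be a graph on the neurons. We assume that $E$ and $\ell$ are finite sums of terms $h(\theta,s_A)$, each depending only on the neurons in a clique $A$ of $G$. The complete graph imposes no restriction.

**Assumption 1.** Each term $h$ satisfies two conditions.

1. Locally in $\theta$, it is Lipschitz in $(\theta,s_A)$ on $|s_A|\le N$, with a constant that grows at most polynomially in $N$.
2. For every $\theta$ and almost every $s_A$, it is continuously differentiable near $(\theta,s_A)$.

Derivatives are taken term by term and set to zero at the exceptional points. Rectified states and maxima over states are allowed.

Define the waveform $p$ and the probability density $\rho$ by

$$
p(\psi)=\log\left|\cot\frac\psi2\right|,\qquad \rho(x)=\frac1{\pi\cosh x}. \tag{1}
$$

The density has mean zero and variance $\pi^2/4$.

Give each neuron a color $c(i)\in\{1,\dots,K\}$ so that neighbors in $G$ have different colors. Choose rationally independent frequencies $\omega_0,\dots,\omega_K$ and amplitudes $a,\beta_0>0$. Neuron $i$ has a baseline $\mu_i\in\mathbb R$ and a phase $\phi_i\in[-\pi/2,\pi/2]$. The states, the teaching signal and a global reference rhythm are

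$$
s_i(t)=\mu_i+a\,p(\omega_{c(i)}t-\phi_i),\qquad
\beta(t)=\beta_0\sin\omega_0t,\qquad
m(t)=2\sum_{c=0}^K\sin\omega_ct. \tag{2}
$$

We call $e_i=2a\sin\phi_i$ the error of neuron $i$. A neuron thus holds two real numbers, as it does in hEP, but its nonlinearity sees only the real scalar $s_i(t)$.

Write $\langle\cdot\rangle$ for the long-time average. For a function $f$ of the state, set

$$
\bar f(\mu)=\mathbb E\,f(\mu+aX),\qquad X_1,\dots,X_n\ \text{independent with density }\rho. \tag{3}
$$

We call $f$ *admissible* if it is a finite sum of functions of cliques, each of which is Borel, polynomially bounded and continuous almost everywhere. Under Assumption 1, the energy, the loss and their first derivatives are admissible.

**Lemma 1** (Averaging identities). *For every admissible $f$, all baselines and all phases,*

$$
\langle f(s)\rangle=\bar f(\mu),\qquad \langle m\,f(s)\rangle=e\cdot\nabla\bar f(\mu), \tag{4}
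$$

$$
\langle\beta f(s)\rangle=0,\qquad \langle m\,\beta f(s)\rangle=\beta_0\bar f(\mu). \tag{5}
$$

*Proof.* The function $p$ is even. On $(0,\pi)$ it decreases from $+\infty$ to $-\infty$, and

$$
p'(\psi)=-\frac1{\sin\psi},\qquad \cosh p(\psi)=\frac1{\sin\psi},\qquad \tanh p(\psi)=\cos\psi .
$$

Hence $p(\psi)$ has density $\rho$ when $\psi$ is uniform on the circle, and so does $p(\psi-\phi)$.

Let $g$ be a polynomially bounded Borel function of one variable. Shifting $\psi$ by $\phi$ and using that $p$ is even gives

$$
\begin{aligned}
\mathbb E\big[2\sin\psi\;g(\mu+ap(\psi-\phi))\big]
&=2\sin\phi\;\mathbb E\big[\cos\psi\;g(\mu+ap(\psi))\big]\\
&=2\sin\phi\int g(\mu+ax)\tanh(x)\rho(x)\,dx\\
&=2a\sin\phi\;\bar g'(\mu).
\end{aligned}\tag{6}
$$

The last step uses $\rho'=-\rho\tanh$ and differentiates the kernel in $\bar g(\mu)=a^{-1}\int g(s)\rho((s-\mu)/a)\,ds$. No derivative of $g$ is needed.

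By linearity, we may assume that $f$ depends on a single clique $A$. The time averages in (4) and (5) equal expectations over independent uniform angles $\psi_0,\dots,\psi_K$ (Appendix A.1). The neurons of $A$ have different colors and are therefore independent, which gives the first identity.

Next consider the term $2\sin\psi_c$ of $m$. If no neuron of $A$ has color $c$, it contributes zero to $\langle mf\rangle$. If neuron $i\in A$ has color $c$, conditioning on the other angles and applying (6) shows that it contributes $e_i\partial_i\bar f$. This gives the second identity. Finally, (5) holds because $\psi_0$ is independent of all other angles, with $\mathbb E\sin\psi_0=0$ and $\mathbb E\,2\sin^2\psi_0=1$. ∎

By (4), $\bar E$ and $\bar\ell$ are the time-averaged energy and loss. They depend neither on the phases nor on $\beta_0$. We call $(\bar E,\bar\ell)$ the *time-averaged network*.

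We say that $(\mu,\phi)$ is an *oscillatory equilibrium* if the force on every neuron has zero mean and is uncorrelated with the reference:

$$
\big\langle\partial_sF(\theta,s(t),\beta(t))\big\rangle=0,\qquad
\big\langle m(t)\,\partial_sF(\theta,s(t),\beta(t))\big\rangle=0. \tag{7}
$$

Both conditions are local. In Section 4, each neuron meets the first by adjusting its baseline and the second by adjusting its phase.

**Theorem 1** (Exact gradient from finite phase shifts). *Let Assumption 1 hold.*

*(i) The baseline of every oscillatory equilibrium is a critical point of $\bar E(\theta,\cdot)$.*

*(ii) Let $\mu^\ast$ be a critical point with invertible Hessian $H$, and set $\delta=-H^{-1}\partial_\mu\bar\ell(\theta,\mu^\ast)$. An oscillatory equilibrium with baseline $\mu^\ast$ exists if and only if*

$$
\beta_0\|\delta\|_\infty\le2a. \tag{8}
$$

*It is then unique, and its errors are $e=\beta_0\delta$.*

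*(iii) Let $\mathcal L(\theta)=\bar\ell(\theta,\mu^\ast(\theta))$ along the branch of critical points through $\mu^\ast$. In that oscillatory equilibrium,*

$$
\frac{d\mathcal L}{d\theta}=\frac1{\beta_0}\Big\langle m(t)\,\frac{\partial F}{\partial\theta}\big(\theta,s(t),\beta(t)\big)\Big\rangle. \tag{9}
$$

*Proof.* Appendix A.1 shows that $\bar\ell$ and $\partial_\mu\bar E$ are continuously differentiable in $(\theta,\mu)$, that smoothing commutes with first derivatives, and that the mixed derivatives of $\bar E$ commute. By Lemma 1, the conditions (7) are therefore exactly

$$
\partial_\mu\bar E(\theta,\mu)=0,\qquad \partial_\mu^2\bar E(\theta,\mu)\,e+\beta_0\,\partial_\mu\bar\ell(\theta,\mu)=0 .
$$

The first equation is (i). At $\mu^*$, the second has the unique solution $e=\beta_0\delta$. The map $\phi\mapsto e$ is a bijection onto $[-2a,2a]^n$, which proves (ii).

For one component of $\theta$, let $z=\partial_\mu\partial_\theta\bar E(\theta,\mu^*)$. By Lemma 1, the right side of (9) equals $\delta\cdot z+\partial_\theta\bar\ell$. The implicit function theorem gives $d\mu^*/d\theta=-H^{-1}z$. Since $H$ is symmetric,

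$$
\frac{d\mathcal L}{d\theta}=\partial_\theta\bar\ell-\partial_\mu\bar\ell\cdot H^{-1}z=\partial_\theta\bar\ell+\delta\cdot z. \qquad∎
$$

Condition (8) only says that no phase shift exceeds a quarter cycle. It involves neither higher derivatives of the energy nor the distance to a kink or pole.

For a layered Hopfield energy with a squared loss on the output neurons, $G$ is bipartite. Two colors then suffice at any width and depth, and (9) is the three-factor Hebbian rule

$$
-\frac{d\mathcal L}{dw_{ij}}=\frac1{\beta_0}\big\langle m(t)\,\sigma(s_i(t))\,\sigma(s_j(t))\big\rangle .
$$

**Holomorphic networks have real counterparts.** Theorem 1 trains $\bar E$ rather than $E$. For networks that are holomorphic on a tube, the smoothing can be undone exactly.

**Theorem 2** (Real realization). *Suppose that each term $h$ of an energy and a loss is real on real states. On the tube $\max_i|\operatorname{Im}z_i|<d$, suppose that $h$ and $\partial_\theta h$ are continuous in $(\theta,z)$, holomorphic in $z$, and polynomially bounded in $z$, locally uniformly in $\theta$. For $0<a<2d/\pi$, replace each term by*

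$$
h^\sharp(\theta,s_A)=2^{-|A|}\sum_{\varepsilon\in\{-1,1\}^A}h\Big(\theta,\;s_A+\frac{\mathrm i\pi a}2\,\varepsilon\Big). \tag{10}
$$

*The resulting network is real, has the same graph and satisfies Assumption 1. Its time-averaged network is the original one.*

The proof is in Appendix A.2. Under the conditions of Theorem 1, the real network therefore returns the same gradient that hEP computes in the original network.

For example, the perceptrons of [4] use $\sigma(z)=1/(1+\exp(2-4z))$. With $a=1/4$,

$$
\sigma^\sharp(s)=\operatorname{Re}\frac1{1-\mathrm i\exp(2-4s)}=\frac1{1+\exp(4-8s)} .
$$

Quadratic terms change only by constants. The real counterpart of this Hopfield network thus has the same weights and a sigmoid that is twice as steep.

**No other single-peaked waveform is exact.** Any periodic waveform has averages that are independent of its phase. The second identity in (4) is far more restrictive. Call a measurable function $P$ on the circle *single-peaked* if each set $\{P>x\}$ is an arc, up to a null set. Sine, triangle, sawtooth and square waves are examples.

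**Theorem 3** (Uniqueness of the waveform). *Let $P$ be real and single-peaked, let $m$ be real and integrable on the circle, and let $e(\phi)$ be a function that is not identically zero. Suppose that, for uniform $\psi$,*

$$
\mathbb E\big[m(\psi)f(P(\psi-\phi))\big]=e(\phi)\,\mathbb E f'(P(\psi)) \tag{11}
$$

*for all $\phi$ on the circle and all smooth, compactly supported $f$. Then $m$ is a sinusoid at the fundamental frequency, and $P(\psi)=x_0+a\,p(\psi-\psi_0)$ almost everywhere, for some $a>0$, $x_0$ and $\psi_0$.*

The proof is in Appendix A.3. In particular, sinusoidal activity cannot satisfy (11), whatever reference is used.

**The cost of real signals is a Lovász number.** We now ask whether some other real code, periodic or random, could carry larger errors. We model time as a probability space with expectation $\langle\cdot\rangle$.

A *real code on $G$ with amplitudes $\tau_i\ge0$* assigns to each $e\in\prod_i[-\tau_i,\tau_i]$ real fluctuations $x_1^e,\dots,x_n^e$ and a real reference $m^e$, each of mean square at most one. For every clique $A$, it must satisfy the two properties in (4):

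- The law of $x_A^e$ does not depend on $e$.
- For every continuously differentiable $f$ with bounded gradient, $\langle m^ef(x_A^e)\rangle=\sum_{i\in A}e_i\langle\partial_if(x_A^e)\rangle$.

The normalization makes $\tau_i^2$ a signal-to-noise ratio. The correlation with $m^e$ is proportional to $e$, while additive white noise contributes a variance proportional to $\langle(m^e)^2\rangle$.

Consider unit vectors $u_0,u_1,\dots,u_n$ in a Euclidean space such that $u_i\perp u_j$ for every edge $ij$ of $G$. The *theta body* $\mathrm{TH}(G)$ is the set of all resulting points $((u_0\cdot u_i)^2)_{i=1}^n$ [18]. The minimum of $\max_i(u_0\cdot u_i)^{-2}$ is the *Lovász number* $\vartheta(G^c)$ of the complement graph. It lies between the clique number and the chromatic number of $G$ [19].

**Theorem 4** (Attainable teaching amplitudes). *A real code on $G$ with amplitudes $\tau$ exists if and only if $(\tau_1^2,\dots,\tau_n^2)\in\mathrm{TH}(G)$. In that case there is one in which $x_i^e$ depends on $e$ only through $e_i$ and the reference does not depend on $e$. In particular, the largest common amplitude is $\vartheta(G^c)^{-1/2}$.*

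*Proof.* Suppose that a code exists. Draw independent uniform signs $\varepsilon_i$ and put $e_i=\varepsilon_i\tau_i$. In the Hilbert space of square-integrable functions of the signs and of time, define

$$
v_0=m^e,\qquad v_i=\varepsilon_ix_i^e .
$$

These vectors have norm at most one. Taking $f(x)=x_i$ gives $\langle m^ex_i^e\rangle=e_i$, so $v_0\cdot v_i=\tau_i$. For an edge $ij$, the number $\langle x_i^ex_j^e\rangle$ does not depend on the signs, so $v_i\cdot v_j=0$. Extend each vector to unit length along its own new orthogonal direction. This preserves inner products between distinct vectors and shows that $(\tau_i^2)\in\mathrm{TH}(G)$.

Conversely, take unit vectors as above, with signs chosen so that $u_0\cdot u_i=\tau_i$. Let $Z$ be a standard Gaussian vector, and let $Z'_1,\dots,Z'_n$ be further independent standard Gaussian variables. Put $\alpha_i=e_i/\tau_i$, or $\alpha_i=0$ if $\tau_i=0$, and set

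$$
m=u_0\cdot Z,\qquad x_i^e=\alpha_i\,u_i\cdot Z+\sqrt{1-\alpha_i^2}\;Z'_i .
$$

On a clique $A$, the $x_i^e$ are independent standard Gaussians and $\langle mx_i^e\rangle=e_i$. The centered variable $m-\sum_{i\in A}e_ix_i^e$ is uncorrelated with $x_A^e$ and jointly Gaussian with it, hence independent of it. Gaussian integration by parts gives

$$
\langle mf\rangle=\sum_{i\in A}e_i\langle x_i^ef\rangle=\sum_{i\in A}e_i\langle\partial_if\rangle .
$$

The last claim follows because a code remains a code when its amplitudes are reduced. ∎

For comparison, take $x_i=e_i\exp(\mathrm i\omega t)$ and $m=\exp(-\mathrm i\omega t)$. For entire $f$ this gives $\langle f\rangle=f(0)$ and $\langle mf\rangle=e\cdot\nabla f(0)$, with amplitude one on every graph. Relative to this holomorphic code, real signals lose exactly a factor $\vartheta(G^c)$ in power. The factor is $2$ for a bipartite graph with at least one edge, and $n$ for the complete graph.

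The phase code (2), normalized and with the teacher's frequency left out, has $\tau^2=8/(\pi^2K)$. Whenever $K=\vartheta(G^c)$, as in layered Hopfield networks, it reaches the fraction $\sqrt8/\pi>0.9$ of the optimal amplitude.

## 4 Learning with spiking and noisy neurons

**Demonstration on a threshold neuron.** Let $\sigma(s)=1$ for $s>0$ and $\sigma(s)=0$ otherwise. Under (2), the neuron is active when $\cos(\omega t-\phi)>-\tanh(\mu/a)$. It emits one burst per cycle, centered at $\phi$, with half-width $\alpha=2\arctan\exp(\mu/a)$. The mean and the sine coefficient of this burst are

$$
r=\frac\alpha\pi,\qquad q=\frac2\pi\sin\alpha\,\sin\phi .
$$

Since $d\alpha/d\mu=a^{-1}\sin\alpha$, we have $q=e\,dr/d\mu$. A single binary signal thus carries both the activity and the error multiplied by the slope of the activation.

**One rhythm suffices for Hopfield networks.** Let $W$ be symmetric, and absorb the input into the biases $b$. Let each $\sigma_i$ be nondecreasing, nonconstant and polynomially bounded. The activations may be discontinuous and may differ between neurons. Let the loss $\ell$ be a twice continuously differentiable function of the mean outputs.

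All neurons share one frequency $\omega$. During a cycle, baselines and phases are held fixed, and the outputs have the cycle averages

$$
r_i=\langle\sigma_i(s_i(t))\rangle,\qquad q_i=\langle2\sin(\omega t)\,\sigma_i(s_i(t))\rangle .
$$

At the end of the cycle, the neurons update

$$
\mu\leftarrow\mu-\eta\,(\mu-Wr-b),\qquad
e\leftarrow\Pi\big[e-\eta\,(e-Wq+\beta_0\nabla\ell(r))\big], \tag{12}
$$

where $\Pi$ clips each coordinate to $[-2a,2a]$. The vectors $Wr$ and $Wq$ are the mean and the sine coefficient of the same synaptic current. No neuron needs to know its activation function or its derivative.

At a fixed point $\mu^*=W\bar\sigma(\mu^*)+b$, write

$$
D=\operatorname{diag}\bar\sigma'(\mu^*),\qquad
\delta=-(I-WD)^{-1}\nabla\ell(\bar\sigma(\mu^*)),\qquad
\mathcal L=\ell(\bar\sigma(\mu^*)). \tag{13}
$$

For Hopfield networks, condition (8) refers to this $\delta$.

**Theorem 5** (One iteration per cycle). *For $\eta\in(0,1]$, the baselines in (12) follow the free iteration $\mu\leftarrow(1-\eta)\mu+\eta(W\bar\sigma(\mu)+b)$, whatever the phases and the teaching amplitude. Suppose that they converge to a point $\mu^\ast$ where the Jacobian of this iteration has spectral radius below one, and that (8) holds. Then, from any initial phases and at a geometric rate,*

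$$
e\to\beta_0\delta,\qquad
-\frac{q_i}{\beta_0}\to\frac{d\mathcal L}{db_i},\qquad
-\frac{r_iq_j+q_ir_j}{\beta_0}\to\frac{d\mathcal L}{dw_{ij}}\quad(i\ne j). \tag{14}
$$

Here $w_{ij}=w_{ji}$ is one parameter. The proof is in Appendix A.4. The teaching signal is always on, and the network need not settle within a cycle. A product of a mean and a Fourier coefficient was used for holomorphic networks in [6].

**Noise slows convergence but leaves no bias.** We consider two settings.

*(P) Poisson spikes.* In the Hopfield network above, let $0\le\sigma_i\le1$ and $\|W\|\le\gamma\pi a$ with $\gamma<1$, in operator norm. Let $\ell(r)=\frac12|Rr-y|^2$ with $\|R\|\le1$. In each cycle of length $T$, the neurons emit conditionally independent Poisson spike trains with intensities $\nu\sigma_i(s_i(t))/T$. In (12) and (14), $r_i$ is now the spike count divided by $\nu$, and $q_i$ is the sum of $2\sin(\omega t)/\nu$ over the spike times. We start from $\mu^0=b$.

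*(F) Noisy forces.* Under Assumption 1, let $E$ and $\ell$ have $\Lambda$-Lipschitz gradients in $s$, and let $\bar E$ be $\lambda$-strongly convex in $\mu$. At each step the angles $\omega_ct$ are replaced by fresh independent uniform angles, and the force is read once as $U=\partial_sF+\xi$. Given the past and the angles, $\xi$ has mean zero and $\mathbb E|\xi|^2\le n/\nu$. The neurons update $\mu\leftarrow\mu-\eta U$ and $e\leftarrow\Pi(e-\eta\,mU)$.

In both settings the time-averaged network has a unique equilibrium $\mu^*$.

**Theorem 6** (Size-independent convergence under noise). *In setting (P) or (F), assume (8). There are step sizes $\eta_k=\eta_\ast/(k+k_0)$ such that, for all $k\ge1$,*

$$
\frac1n\,\mathbb E\big(|\mu^k-\mu^*|^2+|e^k-\beta_0\delta|^2\big)\le\frac Ck\Big(1+\frac{|\mu^0-\mu^*|^2}n\Big). \tag{15}
$$

*In setting (P), the mean $\hat\nabla^k_{ij}$ of the synaptic estimate in (14) over the first $k$ cycles also satisfies*

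$$
\frac1{n^2}\sum_{i\ne j}\mathbb E\Big(\hat\nabla^k_{ij}-\frac{d\mathcal L}{dw_{ij}}\Big)^2\le\frac Ck. \tag{16}
$$

*The constants $\eta_\ast,k_0,C$ depend only on $(a,\beta_0,\nu,\gamma)$ in (P), and only on $(a,\beta_0,\nu,\lambda,\Lambda,K)$ in (F).*

The proof is in Appendix A.5. These are bounds on absolute errors, and the teaching amplitude stays fixed as they tend to zero.

## 5 Discussion

We have shown that exact gradients from finite teaching signals are available to real-valued networks. Baselines and phases take the place of the complex states of hEP, and Theorem 2 makes the correspondence exact for networks that are holomorphic on a tube. This gives a precise form to the interpretation by phase precession proposed in [4]. The devices themselves need no holomorphic structure, because the oscillation supplies the smoothness.

The errors $e$ solve the adjoint equation of recurrent BP [20], and the coupled updates resemble single-loop methods for bilevel optimization [21]. Those methods are given Jacobian or Hessian products. Here the nonlinear devices produce them, exactly and at full signal size. Burst-dependent plasticity [22] also multiplexes activity and error on one axon, and dual propagation [23] also uses two variables per neuron, but both approximate the gradient at finite feedback strength. Node perturbation [24] needs no derivatives either, but sends all credit through one scalar. Our rates do not conflict with the lower bounds of [8], since we measure forces of $E$ to train $\bar E$, whereas those bounds concern queries to the energy being trained.

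Several limitations remain. Phase-coded EP changes the neuron model: each neuron must generate a prescribed waveform and correlate its input with a shared rhythm. The waveform has logarithmic peaks, although $|p|$ exceeds $N$ during at most a fraction $(4/\pi)\exp(-N)$ of a cycle, and threshold neurons can be run with bounded signals as in Section 4. With several frequencies, exactness refers to long-time averages or to expectations over random angles. Nonlinear terms that couple many neurons are costly, as Theorem 4 quantifies. Like hEP, the method assumes reciprocal interactions and static inputs. Our results are theoretical, and their value on benchmarks and in hardware remains to be tested.

## A Theoretical proofs

### A.1 Time averages and regularity

**Time averages.** We use Weyl's equidistribution theorem. For rationally independent frequencies, the time average of a bounded Borel function on the torus that is continuous almost everywhere equals its integral.

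Let $g(\psi_0,\dots,\psi_K)$ be one of the four integrands of Lemma 1, for a term on a clique $A$. The map from angles to $s_A$ is continuous outside a null set, and it sends the uniform measure to a measure with a density. Hence $g$ is continuous almost everywhere. Polynomial growth gives, for some $C$ and $l$,

$$
g^2\le Q:=C\Big(1+\sum_{i\in A}|p(\psi_{c(i)}-\phi_i)|^l\Big).
$$

Each summand is an integrable function of one angle, so $Q$ has a finite integral and a finite time average. Let $g_N$ be $g$ clipped to $[-N,N]$. Weyl's theorem applies to $g_N$, and $|g-g_N|\le Q/N$. Letting $N\to\infty$ shows that the time average of $g$ exists and equals its integral.

**Regularity.** For a term $h$, let $\rho_A(z)=\prod_{i\in A}a^{-1}\rho(z_i/a)$. Then

$$
\bar h(\theta,\mu)=\int h(\theta,\mu_A+z)\rho_A(z)\,dz=\int h(\theta,s)\rho_A(s-\mu_A)\,ds .
$$

In the first integral, Assumption 1 shows that difference quotients in $\theta$ or $\mu$ converge almost everywhere and are bounded by a polynomial in $z$. By dominated convergence, smoothing commutes with first derivatives.

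In the second integral, every derivative of $\rho_A$ is bounded by a multiple of $\rho_A$, and $\rho_A(s-\mu_A)\le C\rho_A(s)$ for bounded $\mu$. We may therefore put any number of $\mu$-derivatives on the kernel and one $\theta$-derivative on $h$, in either order. The resulting integrals are continuous in $(\theta,\mu)$, by the second part of Assumption 1 and dominated convergence. ∎

### A.2 Proof of Theorem 2

We use the classical Poisson formula for a strip, which we derive for completeness. Let $g$ be holomorphic and polynomially bounded on $|\operatorname{Im}z|<d$, and let $\mu$ be real. Integrate $g(\mu+az)/\sinh z$ counterclockwise around the rectangle $|\operatorname{Re}z|\le N$, $|\operatorname{Im}z|\le\pi/2$.

The only possible pole is at zero, with residue $g(\mu)$. The contributions of the vertical sides vanish as $N\to\infty$, because $|\sinh z|\ge\sinh N$ there. Since $\sinh(x\pm\mathrm i\pi/2)=\pm\mathrm i\cosh x$, we obtain

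$$
g(\mu)=\int\frac{g(\mu+ax+\mathrm i\pi a/2)+g(\mu+ax-\mathrm i\pi a/2)}2\,\rho(x)\,dx .
$$

Applying this to one coordinate of $h$ at a time shows that the smoothing (3) of $h^\sharp$ equals $h$.

Because $h$ is real on real states, the summands of (10) for $\varepsilon$ and $-\varepsilon$ are complex conjugates, so $h^\sharp$ is real. The points in (10) stay a fixed distance from the boundary of the tube. Cauchy's formula therefore shows that $\partial_zh$ is jointly continuous and polynomially bounded there. The same holds for $\partial_\theta h$ by hypothesis. Thus $h^\sharp$ is continuously differentiable with polynomially bounded derivatives, and satisfies Assumption 1. ∎

### A.3 Proof of Theorem 3

**The law of $P$ has a continuous density.** Let $\mathsf P$ be the law of $P(\psi)$, and let $g_\phi(x)=\mathbb E[m(\psi+\phi)\mid P(\psi)=x]$. Equation (11) reads

$$
\int fg_\phi\,d\mathsf P=e(\phi)\int f'\,d\mathsf P .
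$$

Choose $\phi$ with $e(\phi)\ne0$. The distributional derivative of $\mathsf P$ is then the finite measure $-g_\phi\mathsf P/e(\phi)$. Hence $\mathsf P$ has a density $\varrho$, and $\varrho'=-g_\phi\varrho/e(\phi)$ is integrable. We may thus take $\varrho$ to be absolutely continuous, and it tends to zero at $\pm\infty$.

For every $\phi$ we now have $g_\phi\varrho=-e(\phi)\varrho'$ almost everywhere. Let the arc $\{P>x\}$ have center $\zeta(x)$ and half-length $\alpha(x)$. Then $\alpha'=-\pi\varrho$, and $\alpha$ has limits $\pi$ at $-\infty$ and $0$ at $+\infty$. Integrating over $(x,\infty)$ gives

$$
\frac1{2\pi}\int_{\zeta(x)-\alpha(x)}^{\zeta(x)+\alpha(x)}m(\psi+\phi)\,d\psi=e(\phi)\varrho(x). \tag{17}
$$

In particular, $e$ is continuous.

**Only the first harmonic survives.** Take Fourier coefficients of (17) in $\phi$. The zeroth gives $\hat m_0\alpha/\pi=\hat e_0\varrho$. Letting $x\to-\infty$ yields $\hat m_0=0$, and then $\hat e_0=0$. For $k\ge1$,

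$$
\hat m_k\exp(\mathrm ik\zeta(x))\,\frac{\sin k\alpha(x)}{\pi k}=\hat e_k\,\varrho(x). \tag{18}
$$

Neither $\sin k\alpha$ nor $\varrho$ vanishes identically, so $\hat m_k$ and $\hat e_k$ are both zero or both nonzero. If they are nonzero, taking absolute values gives

$$
\alpha'=-\lambda_k|\sin k\alpha|\qquad\text{for some }\lambda_k>0 .
$$

The right side is Lipschitz in $\alpha$, so a nonconstant solution cannot reach the constant solution $\pi/k$. But $\alpha$ takes every value in $(0,\pi)$. This excludes $k\ge2$. Since $e$ is not identically zero, $\hat m_1\ne0$, and $m$ is a sinusoid at the fundamental frequency.

**The waveform.** With $a=1/\lambda_1$, the equation $\alpha'=-a^{-1}\sin\alpha$ gives $\cot(\alpha(x)/2)=\exp((x-x_0)/a)$ for some $x_0$. Both $\sin\alpha$ and $\varrho$ are then positive, so (18) forces $\zeta(x)$ to be a constant $\psi_0$ on the circle. Thus $P$ and $x_0+a\,p(\cdot-\psi_0)$ have the same superlevel sets up to null sets, and they agree almost everywhere. ∎

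### A.4 Proof of Theorem 5

Over one full cycle, the angle $\omega t$ is uniform. The one-variable identities in the proof of Lemma 1 give

$$
r_i=\bar\sigma_i(\mu_i),\qquad q_i=\bar\sigma_i'(\mu_i)\,e_i. \tag{19}
$$

The first equality proves the claim about the baselines. Each $\bar\sigma_i$ is smooth. Since $\sigma_i$ is nondecreasing and nonconstant,

$$
\bar\sigma_i'(\mu)=\frac1a\int_0^\infty\big[\sigma_i(\mu+ax)-\sigma_i(\mu-ax)\big]\tanh(x)\rho(x)\,dx>0 .
$$

Hence $|v|_D=|D^{1/2}v|$ is a norm.

The Jacobian of the free iteration is $J=(1-\eta)I+\eta WD$. The matrix $D^{1/2}JD^{-1/2}$ is symmetric, so the operator norm of $J$ for $|\cdot|_D$ equals its spectral radius $\gamma_0<1$. It follows that $I-WD$ is invertible and that the free iteration is a contraction near $\mu^*$. Thus $\mu^k\to\mu^*$ geometrically.

Put $g=\nabla\ell(\bar\sigma(\mu^*))$ and $e^*=\beta_0\delta$. Then $e^*=Je^*-\eta\beta_0g$, and $\Pi e^*=e^*$ by (8). Clipping is nonexpansive for $|\cdot|_D$ because $D$ is diagonal. The errors are bounded, and $\bar\sigma'$ and $\nabla\ell\circ\bar\sigma$ are locally Lipschitz. Equations (12) and (19) therefore give

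$$
|e^{k+1}-e^*|_D\le\gamma_0|e^k-e^*|_D+C|\mu^k-\mu^*| .
$$

So $e^k\to e^*$, $r\to r^*=\bar\sigma(\mu^*)$ and $q\to q^*=De^*$, all geometrically.

Finally, $D(I-WD)^{-1}=(D^{-1}-W)^{-1}$ is symmetric. Differentiating the fixed point equation gives

$$
d\mathcal L=g^\top D(I-WD)^{-1}(dW\,r^*+db)=-\beta_0^{-1}\,q^{*\top}(dW\,r^*+db),
$$

which identifies the limits in (14). ∎

### A.5 Proof of Theorem 6

Write $e^*=\beta_0\delta$, $u=\mu^k-\mu^*$ and $v=e^k-e^*$, so that $|v|^2\le16a^2n$. Let $\mathbb E_k$ denote expectation given the past. In both settings the updates have the form $\mu\leftarrow\mu-\eta U$ and $e\leftarrow\Pi(e-\eta V)$. We first show that there are constants $0<\lambda\le M$, depending only on the listed parameters, such that

$$
u\cdot\mathbb E_kU\ge\lambda|u|^2,\qquad
v\cdot\mathbb E_kV\ge\lambda|v|^2-M|u||v|,\qquad
\mathbb E_k(|U|^2+|V|^2)\le M^2(n+|u|^2). \tag{20}
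$$

**Setting (P).** Differentiating the kernel gives $0<\bar\sigma_i'\le1/(\pi a)$ and $|\bar\sigma_i''|\le1/a^2$. Thus $\mu\mapsto W\bar\sigma(\mu)+b$ is a $\gamma$-contraction. The spike statistics $r_i$ and $q_i$ have conditional means (19), and conditional variances at most $1/\nu$ and $2/\nu$.

Put $\Delta=\bar\sigma(\mu)-\bar\sigma(\mu^*)$ and $D_\mu=\operatorname{diag}\bar\sigma'(\mu)$. Subtracting the equations for $\mu^*$ and $e^*$ gives

$$
\mathbb E_kU=u-W\Delta,\qquad
\mathbb E_kV=(I-WD_\mu)v-W(D_\mu-D)e^*+\beta_0R^\top R\,\Delta .
$$

We have $\|WD_\mu\|\le\gamma$ and $|\Delta|\le|u|/(\pi a)$. Since $\|e^*\|_\infty\le2a$, we also have $|(D_\mu-D)e^*|\le2|u|/a$. The first two bounds in (20) follow with $\lambda=1-\gamma$. The third follows from these expressions, the bound on $|v|$ and the variance bounds.

**Setting (F).** The proof of Lemma 1 gives $\mathbb E_kU=\nabla\bar E(\mu)$, so the first bound follows from strong convexity. It also gives

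$$
\mathbb E_kV=\nabla^2\bar E(\mu)\,v+B(\mu),\qquad B(\mu)=\nabla^2\bar E(\mu)\,e^*+\beta_0\nabla\bar\ell(\mu).
$$

Here $B(\mu^*)=0$. Moreover, $B(\mu)$ is the expectation of $m\,\partial_sF$ at baseline $\mu$ and errors $e^*$. Since $|m|\le2(K+1)$, the map $B$ is Lipschitz with constant $2(K+1)(1+\beta_0)\Lambda$. This proves the second bound.

For $h\in\{E,\ell\}$, the Lipschitz assumption gives

$$
|\nabla h(s)-\nabla\bar h(\mu^*)|\le\Lambda\big(|s-\mu^*|+\pi a\sqrt n/2\big).
$$

In addition,

$$
\nabla\bar E(\mu^*)=0,\qquad
\beta_0|\nabla\bar\ell(\mu^*)|=|He^*|\le2a\Lambda\sqrt n,\qquad
\mathbb E_k|s-\mu^*|^2=|u|^2+\frac{n\pi^2a^2}4 .
$$

Together with the bounds on $m$ and $\xi$, these prove the third bound.

**Convergence of the neurons.** Let $\kappa=M^2/\lambda^2\ge1$ and $Z_k=\kappa|u|^2+|v|^2$. Then $2M|u||v|\le\lambda Z_k$. Since $\Pi$ is nonexpansive and fixes $e^*$, expanding the squares and using (20) gives

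$$
\mathbb E_kZ_{k+1}\le(1-\lambda\eta_k+M^2\eta_k^2)Z_k+\kappa M^2n\,\eta_k^2 .
$$

Choose $\eta_k=4/(\lambda j)$ with $j=k+8\kappa$. Then $M^2\eta_k\le\lambda/2$, and so

$$
\mathbb EZ_{k+1}\le\Big(1-\frac2j\Big)\mathbb EZ_k+\frac{16\kappa^2n}{j^2}.
$$

Let $C_0=\max(16\kappa^2n,\,8\kappa Z_0)$. The bound $\mathbb EZ_k\le C_0/j$ holds at $k=0$. If it holds at step $k$, the right side above is at most $C_0(j-1)/j^2\le C_0/(j+1)$. Induction proves (15).

**Convergence of the synaptic estimate.** In setting (P), $|\mu^0-\mu^*|\le\|W\|\sqrt n$, so $\mathbb EZ_k\le Cn/(k+1)$. Let $Y_k$ be the array of estimates $-(r_iq_j+q_ir_j)/\beta_0$ in cycle $k$, over $i\ne j$. Let $Y^*$ be the true gradient, which is given by the last computation of Appendix A.4.

Distinct neurons are conditionally independent, so the conditional mean of each product factorizes. The factors (19) are bounded and Lipschitz in $(\mu_i,e_i)$, and $r_i,q_i$ have bounded conditional second moments. In the Frobenius norm, therefore,

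$$
|\mathbb E_kY_k-Y^*|^2\le CnZ_k,\qquad \mathbb E_k|Y_k-\mathbb E_kY_k|^2\le Cn^2 .
$$

The differences $Y_l-\mathbb E_lY_l$ are orthogonal in $L^2$, so their mean over $l<k$ has squared $L^2$ norm at most $Cn^2/k$. By the triangle inequality, the mean of $\mathbb E_lY_l-Y^*$ has $L^2$ norm at most

$$
\frac1k\sum_{l<k}\frac{Cn}{\sqrt{l+1}}\le\frac{2Cn}{\sqrt k}.
$$

Combining the two estimates proves (16). ∎
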